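\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ver}{\mathrm{ver}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Transcript Learning of Self-Proving Models,\\ With and Without Concavity}
\author{Claude}
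\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many worked proofs must a model see before it can prove its own answers? Amit, Goldwasser, Paradise and Rothblum showed that \emph{Transcript Learning} reaches Verifiability $1-\eps$ from $O(C^2K^2/\eps^2)$ samples, where $C$ is the proof length and $K$ is the product of a norm bound and a Lipschitz constant. They assume that the model's agreement with the honest prover is concave in its parameters. We show that the same update needs only $4K^2/\eps$ samples, whatever the proof length, and that this is optimal up to a constant.

We then replace concavity, which already fails for logistic regression, with a condition on single tokens that every linear softmax model satisfies. If the best model disagrees with the honest prover with probability at most $\eps/\kappa$, where $\kappa\ge2$, a new algorithm, \emph{Filtered Transcript Learning}, uses $O(K^2/(\eps\log^2\kappa))$ samples and time $\exp(O(K^2/(\kappa\log\kappa)^2))$ up to polynomial factors. For learners that output a model in the given family, we prove that the sample bound is optimal and that, under gradient access, so is the exponent.
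\end{abstract}

\section{Introduction}

Carol owns a fast verifier for some task, and a slow program that always convinces it. She would like to replace the program with a learned model. She records the program's conversations with the verifier, trains the model to imitate them, and lets the verifier check every answer after deployment. Each recording is expensive, and each proof is a million tokens long. How many recordings should she pay for?

\citet{AGPR} formalized Carol's goal as learning a \emph{Self-Proving model} for an Interactive Proof system \citep{GMR}. Their main theorem (Theorem~5.1, stated formally as Theorem~A.2) concerns Transcript Learning (TL). Suppose that log-probabilities are $L$-Lipschitz in the parameters, that some parameter vector of norm at most $B$ reproduces the honest transcript with probability $1-\eps/2$, and that this probability, called the \emph{agreement}, is concave. Write $K=BL$. Then $4C^2K^2/\eps^2$ samples suffice for expected Verifiability $1-\eps$, where $C$ bounds the number of tokens that the prover sends.

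This leaves Carol with two difficulties. Her bill grows with the square of the proof length. And her model's agreement is unlikely to be concave: for one token and one logistic parameter, it is a sigmoid. We address both (see Table~\ref{tab:results}).

\begin{itemize}
\item Under the hypotheses of Amit et al., TL needs only $4K^2/\eps$ samples (Theorem~\ref{thm:tl}). This saves a factor of $C^2/\eps$.
\item We introduce Filtered Transcript Learning (FTL), which attains the same rate without concavity of the agreement (Theorem~\ref{thm:ftl}). It asks only that each honest token's probability be pseudo-concave. Its running time falls from $2^{O(K^2)}$ to polynomial as the best model in the family improves.
\item We prove that both sample bounds are optimal up to constants (Theorem~\ref{thm:samples}), and that so is the exponent in the running time of FTL, along the whole trade-off (Theorem~\ref{thm:queries}). These lower bounds use no complexity assumption.
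\item For linear models with a margin, the same algorithm improves the best supervised bounds we know, both for sequences and for properly learning a single halfspace with outliers (Corollary~\ref{cor:margin}).
\end{itemize}

\begin{table}[t]
\caption{\textbf{Cost of reaching error $\eps$.} Tolerance is the error allowed to the best model; in the lower half it is the fraction of samples allowed to violate the margin $\gamma_0$. Polynomial factors are omitted from the last column. The lower bound on time counts oracle queries.}
\label{tab:results}
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\toprule
 & Model family & Tolerance & Samples & Time\\
\midrule
Amit et al. & concave agreement & $\eps/2$ & $O(C^2K^2/\eps^2)$ & polynomial\\
Theorem~\ref{thm:tl} & concave agreement & $\eps/2$ & $\Theta(K^2/\eps)$ & polynomial\\
Theorem~\ref{thm:ftl} & pseudo-concave tokens & $\eps/\kappa$ & $\Theta(K^2/(\eps\log^2\kappa))$ & $2^{\Theta(K^2/(\kappa\log\kappa)^2)}$\\
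\midrule
Mousavi-Hosseini, Erdogdu & linear, sequences & $0$ & $\widetilde O(1/(\gamma_0^2\eps))$ & polynomial\\
Diakonikolas et al. & linear, one bit & $\eps/\kappa$ & $\widetilde O(1/(\gamma_0^2\eps^2))$ & $(1/\eps)^{\widetilde O(1/(\kappa\gamma_0)^2)}$\\
Corollary~\ref{cor:margin} & linear, sequences & $\eps/\kappa$ & $O(1/(\gamma_0^2\eps))$ & $2^{O(1/(\kappa\gamma_0)^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Learning from long transcripts.}
Sample bounds with little or no dependence on length are known when the teacher belongs to the model class. \citet{FBM} prove them for log-loss imitation. For deterministic next-token rules, the work of \citet{Joshi} and \citet{HMM} culminates in the optimal realizable bound of \citet{Li}. These results measure a class by its size or combinatorial dimension. Our bounds depend on a norm, and allow an imperfect best model.

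Among gradient methods, \citet{Chen} remove the length from coverage bounds for well-specified linear softmax models by normalizing gradients. Closest to us, \citet[Proposition~1]{ME} show that SGD with an adaptive step has sequence-level error $O(\log^2(NC|\Sigma|\gamma_0^2)/(\gamma_0^2N))$ after $N$ samples, for linear models over a token set $\Sigma$ in which almost every transcript has margin $\gamma_0$. Our main theorems assume neither linearity nor a margin. \citet{Rohatgi} and \citet{Jiang} study misspecified stochastic teachers in Hellinger distance, where errors can be amplified with length. The agreement hypothesis that we inherit describes a nearly deterministic teacher, which is a different regime.

\paragraph{Halfspaces with outliers.}
For halfspaces with margin $\gamma_0$, \citet{LS} reach approximation ratio $O(1/(\gamma_0\sqrt{\log(1/\gamma_0)}))$ in polynomial time, and \citet{BS} trade the ratio against time using improper learners. \citet{DKM} give proper learners with time $\poly(d/\eps)\,2^{\widetilde O(1/\gamma_0^2)}$ for any constant ratio above one, and $\poly(d)\,(1/\eps)^{\widetilde O(1/(\kappa\gamma_0)^2)}$ for ratio $\kappa$. They also show that the former is nearly optimal under the Exponential Time Hypothesis. The shape of our trade-off comes from this line of work. Their algorithms use second moments and Chow parameters, and so rely on linearity.

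\paragraph{Techniques.}
Deriving fast rates from a gradient that is bounded by the loss is a standard method \citep{SST}; our observation is that the TL gradient has this property with a constant free of $C$. FTL updates at the first wrong token, as does the Perceptron of \citet{CR}, and follows normalized gradients, as in quasi-convex optimization \citep{HLS}. Discarding samples by a score is common in robust statistics (e.g.\ \citealp{Sever}). Our score is driven by Gaussian noise, and its analysis was suggested by stochastic localization \citep{Eldan}. Paying for a Gaussian shift by a change of measure is familiar from PAC-Bayesian margin bounds \citep{McA}, and our final validation step is a standard exponential-moment argument \citep{Catoni}.

\section{Defining the Learning Problem}\label{sec:defs}

We use the framework of \citet{AGPR}. Logarithms are natural and $\eps\in(0,1)$. The norm $\|\cdot\|$ is Euclidean, as it is in the SGD theorem on which their proof rests.

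\subsection{Verifiability and Agreement}

Let $\Sigma$ be a finite set of at least two tokens. A model $P_\theta$, with $\theta\in\R^d$, emits token $\sigma$ in context $z$ with probability $p_\theta(\sigma\mid z)>0$. Given an input $x\sim\mu$, it sends an output to a verifier $V$ and then answers $V$'s queries, using at most $C$ tokens in total. Its \emph{Verifiability} $\ver(\theta)$ is the probability that $V$ accepts. If $V$ has soundness error $s$, then the output is correct with probability at least $\ver(\theta)-s$.

A \emph{sample} $\omega$ consists of an input $x\sim\mu$ and a transcript of $V$ interacting on $x$ with a fixed honest prover, which always convinces $V$. List the prover's tokens in $\omega$, including the output, as $\sigma_1,\sigma_2,\dots$, and let $z_s$ be everything that precedes $\sigma_s$. Put
\[
\alpha_s(\theta)=p_\theta(\sigma_s\mid z_s),\qquad \beta_s(\theta)=1-\alpha_s(\theta),\qquad a(\theta;\omega)=\prod_s\alpha_s(\theta).
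\]

\begin{definition}[Agreement]
The \emph{agreement} of $P_\theta$ is $A(\theta)=\E_\omega\, a(\theta;\omega)$, and its \emph{error} is $\err(\theta)=1-A(\theta)$.
\end{definition}

If $P_\theta$ faces the input and verifier coins that produced $\omega$, it reproduces $\omega$ with probability $a(\theta;\omega)$, and is then accepted. Hence $\ver(\theta)\ge1-\err(\theta)$.

A \emph{learner} draws independent samples and knows the code of $V$. It accesses the model family by \emph{queries}: on $(\theta,z,\sigma)$ it receives $\log p_\theta(\sigma\mid z)$ and its gradient. It outputs a vector in $\R^d$. Running time counts queries, real arithmetic, and uniform or Gaussian draws.

\subsection{Conditions on the Model Family}

\begin{definition}[Lipschitz family]
A family is \emph{$L$-Lipschitz} if $\log p_\theta(\sigma\mid z)$ is differentiable in $\theta$ and $\|\nabla_\theta\log p_\theta(\sigma\mid z)\|\le L$ for all $\theta,z,\sigma$.
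\end{definition}

\begin{definition}[Pseudo-concave tokens]\label{def:pc}
A family has \emph{pseudo-concave tokens} if, for almost every sample and every $s$, the function $\alpha_s$ is pseudo-concave \citep{Man}. That is, for all $\theta,\theta'\in\R^d$,
\[
\alpha_s(\theta')>\alpha_s(\theta)\quad\Longrightarrow\quad\ip{\nabla\alpha_s(\theta)}{\theta'-\theta}>0.
\]
\end{definition}

This holds whenever each $\log\alpha_s$ is concave, and it is preserved by composing $\alpha_s$ with a function of positive derivative. In particular, a \emph{linear softmax} family
\begin{equation}\label{eq:linear}
p_\theta(\sigma\mid z)\propto\exp\big(b(z,\sigma)+\ip{\theta}{\phi(z,\sigma)}\big)
\end{equation}
has pseudo-concave tokens for every verifier, prover and input distribution, and it is Lipschitz with $L=2\sup\|\phi\|$. This covers training the last layer of an arbitrary network. Under Definition~\ref{def:pc} the agreement may have many local maxima.

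\section{Algorithms for Learning from Transcripts}

Throughout, $\Pi_\Theta$ denotes Euclidean projection onto a closed convex set $\Theta$.

\subsection{Transcript Learning}

TL starts at $\theta_0=0$, draws samples $\omega_0,\dots,\omega_{N-1}$, and sets
\begin{equation}\label{eq:tl}
\theta_{i+1}=\Pi_\Theta\big(\theta_i+\lambda\nabla a(\theta_i;\omega_i)\big),\qquad \bar\theta=\frac1N\sum_{i<N}\theta_i.
\end{equation}
Since $\nabla a=(\prod_s\alpha_s)\sum_s\nabla\log\alpha_s$, the case $\Theta=\R^d$ is the update of Amit et al.

\begin{remark}[Why project]
A bounded concave function on all of $\R^d$ is constant. Concavity of the agreement is therefore informative only on a smaller domain, such as a ball. We allow any $\Theta$ so as to cover both readings.
\end{remark}

The earlier analysis bounds $\|\nabla a\|$ by $CL$. The next lemma gives a much smaller bound, using the fact that token probabilities sum to one.

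\begin{lemma}[The error bounds the gradient]\label{lem:self}
In an $L$-Lipschitz family, each $\log\beta_s$ is $L$-Lipschitz, and for all $\theta$ and $\omega$,
\[
\|\nabla a(\theta;\omega)\|\le L\,\big(1-a(\theta;\omega)\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:tl}.

\subsection{Filtered Transcript Learning}

Without concavity, we turn each sample into a pass/fail test that suggests a direction whenever it is failed. In this subsection $\Theta=\{\theta:\|\theta\|\le B\}$.

\begin{definition}[Separating tests]\label{def:tests}
A \emph{test} is a random object $\zeta$ that assigns to each $\theta\in\Theta$ a bit $\fail(\theta,\zeta)$ and a vector $u(\theta,\zeta)$ with $\|u(\theta,\zeta)\|\le\fail(\theta,\zeta)$. Let $r(\theta)=\E_\zeta\,\fail(\theta,\zeta)$. Given $\theta^*\in\Theta$ and $\gamma>0$, call $\zeta$
\begin{itemize}
\item \emph{safe} if $\ip{u(\theta,\zeta)}{\theta^*-\theta}\ge0$ for all $\theta\in\Theta$;
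\item \emph{good} if $\ip{u(\theta,\zeta)}{\theta^*-\theta}\ge\gamma\cdot\fail(\theta,\zeta)$ for all $\theta\in\Theta$.
\end{itemize}
The tests are \emph{$(\gamma,\eps,\kappa)$-separating} if, for some $\theta^*\in\Theta$, a test is safe with probability at least $1-\eps/\kappa$ and good with probability at least $1-0.6\eps$.
\end{definition}

A \emph{transcript test} is a sample $\omega$ together with independent thresholds $U_s$, uniform in $(0,1)$, one for each prover token. A vector $\theta$ fails if $\beta_s(\theta)>U_s$ for some $s$. In that case $u=\nabla\alpha_s(\theta)/\|\nabla\alpha_s(\theta)\|$ for the first such $s$. If $\theta$ passes, or if that gradient vanishes, then $u=0$.

\begin{lemma}[Transcripts give separating tests]\label{lem:tests}
Consider an $L$-Lipschitz family with pseudo-concave tokens. Let $\kappa\ge2$, and suppose $\err(\theta^*)\le\eps/\kappa$ for some $\theta^*\in\Theta$. Then transcript tests have $r=\err$, and they are $(\gamma,\eps,\kappa)$-separating for $\gamma=(\log\kappa)/(4L)$.
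\end{lemma}

A learner that follows every suggestion can be misled. A failed good test is only guaranteed to contribute $\gamma$ towards $\theta^*$, whereas an unsafe test may contribute $-2B$. FTL (Algorithm~\ref{alg:ftl}) therefore screens each new test. It replays the test on all earlier iterates, projects the suggested directions onto stored Gaussian vectors, and ignores the test if the running total ever drops too low.

\begin{algorithm}[t]
\caption{Filtered Transcript Learning (FTL)}\label{alg:ftl}
\begin{algorithmic}[1]
\Statex \textbf{Hyperparameters:} Learning rate $\lambda$, sample sizes $N$ and $n$, number of runs $W$.
\Statex \textbf{Input:} Sample access to tests. \quad\textbf{Output:} A vector $\hat\theta\in\Theta$.
\State Draw tests $\zeta_0,\dots,\zeta_{N-1}$, shared by all runs.
\For{$w=1,\dots,W$}
\State Set $\theta_0=0$.
\For{$i=0,\dots,N-1$}
\State For a test $\zeta$ and $j\le i$, let $S_j(\zeta)=\sum_{l<j}\ip{u(\theta_l,\zeta)}{\xi_l}$.
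\State Let $I_i(\zeta)=1$ if $S_j(\zeta)\ge-\sqrt N$ for all $j\le i$, and $I_i(\zeta)=0$ otherwise.
\State Update $\theta_{i+1}=\Pi_\Theta\big(\theta_i+\lambda\,I_i(\zeta_i)\,u(\theta_i,\zeta_i)\big)$.
\State Draw a fresh standard Gaussian vector $\xi_i\in\R^d$.
\EndFor
\State Set $\theta^{(w)}=\theta_T$ for a fresh uniform $T\in\{0,\dots,N-1\}$.
\EndFor
\State Draw $n$ new tests, and let $\hat r_w$ be the fraction that $\theta^{(w)}$ fails.
\State Output the $\theta^{(w)}$ that minimizes $\hat r_w+(10/n)\log(2w^2)$.
\end{algorithmic}
\end{algorithm}

To see why noise helps, imagine a guide who knows $\theta^*$ and shifts the mean of $\xi_i$ slightly along $\theta^*-\theta_i$. The drift of a test's score then records how useful its suggestions have been. The floor on the score caps the total harm done by an unsafe test, while good tests rarely reach the floor. Since unsafe tests are rare, a very small shift is enough. Unshifted noise imitates so small a shift with probability $\exp(-O(1+B^2/(\kappa\gamma)^2))$, so repetition can replace the guide.

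\begin{lemma}[Filtering]\label{lem:filter}
Let $0<\gamma\le B$ and $\kappa\ge2$. There are hyperparameters, depending only on $B,\gamma,\eps,\kappa$, with
\[
N+n=O\Big(\frac{B^2}{\gamma^2\eps}\Big),\qquad W=\exp\Big(O\Big(\frac{B^2}{\kappa^2\gamma^2}\Big)\Big)\cdot O\Big(\log\frac2\eps\Big),
\]
such that FTL, run on any $(\gamma,\eps,\kappa)$-separating tests, satisfies $\E\,r(\hat\theta)\le0.95\eps$.
\end{lemma}
Lemmas~\ref{lem:tests} and~\ref{lem:filter} are proved in Appendices~\ref{app:tests} and~\ref{app:filter}.

\section{Convergence}

All implied constants below are universal. Our first result keeps the hypotheses of the formal theorem of Amit et al.

\begin{theorem}[Concave agreement]\label{thm:tl}
Fix a verifier, an honest prover, an input distribution, and a closed convex set $\Theta\ni0$. Let $K=BL$, and assume:
\begin{enumerate}
\item The family is $L$-Lipschitz, and $A$ is concave on $\Theta$.
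\item Some $\theta^*\in\Theta$ with $\|\theta^*\|\le B$ has $A(\theta^*)\ge1-\eps/2$.
\end{enumerate}
Then TL with $\lambda=1/(2L^2)$ and $N\ge4K^2/\eps$ samples satisfies $\E\,\ver(\bar\theta)\ge1-\eps$.
\end{theorem}

Our main result dispenses with concavity of $A$.

\begin{theorem}[Pseudo-concave tokens]\label{thm:ftl}
Fix a verifier, an honest prover, an input distribution, and $\kappa\ge2$. Let $K=BL$, and assume:
\begin{enumerate}
\item The family is $L$-Lipschitz and has pseudo-concave tokens.
\item Some $\theta^*$ with $\|\theta^*\|\le B$ has $A(\theta^*)\ge1-\eps/\kappa$.
\end{enumerate}
If $K\le\log\kappa$, then $\ver(0)\ge1-\eps$. Otherwise, FTL on transcript tests outputs $\hat\theta$ with $\|\hat\theta\|\le B$ and $\E\,\ver(\hat\theta)\ge1-\eps$, using
\[
O\Big(\frac{K^2}{\eps\log^2\kappa}\Big)\text{ samples}\qquad\text{and time}\qquad\exp\Big(O\Big(\frac{K^2}{(\kappa\log\kappa)^2}\Big)\Big)\cdot\poly(K,1/\eps,C,d).
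\]
\end{theorem}

The choice $\kappa=2$ in item~2 is the hypothesis of Amit et al., and again gives $O(K^2/\eps)$ samples. A larger $\kappa$ means a more accurate best model. This saves samples and, more significantly, time: FTL is polynomial once $\kappa\log\kappa=\Omega(K/\sqrt{\log K})$. Neither sample bound involves the proof length, the number of rounds, the vocabulary or the dimension, except through $K$.

Lemma~\ref{lem:filter} also applies directly to the margin setting of earlier work.

\begin{corollary}[Margin with outliers]\label{cor:margin}
Consider the family \eqref{eq:linear} with known features, $b=0$ and $\|\phi\|\le1$. Let $\gamma_0\in(0,1]$ and $\kappa\ge2$. Suppose there is a unit vector $\theta^*$ such that, with probability at least $1-\eps/\kappa$ over a sample,
\[
\ip{\theta^*}{\phi(z_s,\sigma_s)-\phi(z_s,\sigma)}\ge\gamma_0\qquad\text{for all $s$ and all $\sigma\ne\sigma_s$.}
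\]
Then a model in the family with expected Verifiability at least $1-\eps$ can be learned from $O(1/(\gamma_0^2\eps))$ samples in time $2^{O(1/(\kappa\gamma_0)^2)}\poly(1/\gamma_0,1/\eps,C,|\Sigma|,d)$.
\end{corollary}

Compared with \citet{ME}, this tolerates outliers and has no logarithmic factors. For a single binary token and $\kappa\ge2$, it replaces the base $1/\eps$ in the trade-off of \citet{DKM} by a constant and removes the logarithms from the exponent. The proofs of all three statements are in Appendices~\ref{app:tl} and~\ref{app:ftl}.

\section{Lower Bounds}

Say that a learner \emph{succeeds} if its output $\hat\theta\in\R^d$, of any norm, has $\E\,\ver(\hat\theta)\ge1-\eps$. Some restriction on the form of the output is needed, since an unbounded learner could compute a perfect prover from the code of $V$ alone. Both theorems below hold already for $C=1$ and $|\Sigma|=2$, and for every $B,L>0$ with $BL=K$.

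\begin{theorem}[Samples]\label{thm:samples}
Let $\eps\le1/8$.
\begin{enumerate}
\item If $K\ge18$, a learner that always succeeds under the hypotheses of Theorem~\ref{thm:tl}, with $\Theta$ the ball of radius $B$, needs $\Omega(K^2/\eps)$ samples.
\item If $\kappa\ge2$ and $K\ge4\log\kappa$, a learner that always succeeds under the hypotheses of Theorem~\ref{thm:ftl} needs $\Omega(K^2/(\eps\log^2\kappa))$ samples.
\end{enumerate}
This holds even if the learner knows everything except $\mu$.
\end{theorem}

\begin{theorem}[Queries]\label{thm:queries}
There is a universal $c>0$ with the following property. Let $\eps\le1/16$ and $\kappa\ge2$. If a learner makes at most $Q$ queries and always succeeds under the hypotheses of Theorem~\ref{thm:ftl}, then
\[
Q+1\ge\frac13\exp\Big(\frac{cK^2}{(\kappa\log\kappa)^2}\Big).
\]
This holds even if the learner knows $\mu$ and the honest prover, every $\log\alpha_s$ is concave, and $d\le K^2$.
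\end{theorem}

At $\kappa=2$, then, the two conditions on the family lead to the same sample complexity. They differ in computation: concave agreement permits polynomial time, whereas pseudo-concave tokens require $2^{\Omega(K^2)}$ queries. The proofs are in Appendices~\ref{app:samples} and~\ref{app:queries}.

\section{Conclusion}

Amit et al.\ asked for better sample bounds for Transcript Learning and for other learning algorithms. Under their hypotheses, with concavity read on a ball, the sample complexity is $\Theta(K^2/\eps)$. The same rate holds for families with pseudo-concave tokens, and for those families we have determined the exponent of the query complexity up to a constant.

\paragraph{Limitations.}
Deep networks with all layers trained need not have pseudo-concave tokens. Like the theorem they improve, our results assume high agreement with the honest prover, which must therefore be nearly deterministic. Longer proofs may also require a larger $K$ in a particular application. We have not optimized constants, and the one in the exponent of FTL is very large. Theorem~\ref{thm:queries} uses a nonlinear family, so it does not exclude faster algorithms for linear ones. The range $1<\kappa<2$ is not treated here.

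\appendix

\section{Formal Proofs of the Upper Bounds}

We use two elementary facts. For any real numbers $b_1,b_2,\dots$, telescoping gives
\begin{equation}\label{eq:tele}
1-\prod_s(1-b_s)=\sum_s b_s\prod_{t<s}(1-b_t).
\end{equation}
Next, let $\theta_0=0$ and $\theta_{i+1}=\Pi_\Theta(\theta_i+\lambda v_i)$, and let $\theta^*\in\Theta$ have norm at most $B$. Projection does not increase the distance to $\theta^*$, so
$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2\lambda\ip{v_i}{\theta^*-\theta_i}+\lambda^2\|v_i\|^2$.
Summing over $i$ gives the usual regret bound
\begin{equation}\label{eq:regret}
\sum_{i<N}\ip{v_i}{\theta^*-\theta_i}\le\frac{B^2}{2\lambda}+\frac\lambda2\sum_{i<N}\|v_i\|^2.
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:self} and Theorem~\ref{thm:tl}}\label{app:tl}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Since $\beta_s$ is the total probability of the tokens other than $\sigma_s$,
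\[
\|\nabla\alpha_s\|=\|\nabla\beta_s\|=\Big\|\sum_{\sigma\ne\sigma_s}p_\theta(\sigma\mid z_s)\,\nabla\log p_\theta(\sigma\mid z_s)\Big\|\le L\beta_s.
\]
As $\beta_s>0$, the function $\log\beta_s$ is $L$-Lipschitz. The product rule and \eqref{eq:tele} give
\[
\|\nabla a\|\le L\sum_s\beta_s\prod_{t\ne s}\alpha_t\le L\sum_s\beta_s\prod_{t<s}\alpha_t=L(1-a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tl}]
Let $v_i=\nabla a(\theta_i;\omega_i)$. These gradients are bounded, so dominated convergence gives $\E[v_i\mid\theta_i]=\nabla A(\theta_i)$. By concavity and by Lemma~\ref{lem:self}, respectively,
\[
\E\ip{v_i}{\theta^*-\theta_i}\ge\E\,\err(\theta_i)-\err(\theta^*),\qquad \E\|v_i\|^2\le L^2\,\E\,\err(\theta_i).
\]
Put $\bar e=\frac1N\sum_{i<N}\E\,\err(\theta_i)$. Taking expectations in \eqref{eq:regret} with $\lambda=1/(2L^2)$ yields
$\bar e-\err(\theta^*)\le K^2/N+\bar e/4$. Therefore $\bar e\le\frac43(\frac\eps2+\frac\eps4)=\eps$. Since $\err$ is convex on $\Theta$, we conclude that $\E\,\ver(\bar\theta)\ge1-\E\,\err(\bar\theta)\ge1-\bar e\ge1-\eps$.
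\end{proof}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

Given $\omega$, a vector $\theta$ passes with probability $\prod_s(1-\beta_s(\theta))=a(\theta;\omega)$. Hence $r=\err$.

Write $\beta_s^*=\beta_s(\theta^*)$. For $g\ge0$, let $E_g$ be the event that $U_s\ge e^g\beta_s^*$ for all $s$. Put $b_s=\min(1,e^g\beta_s^*)$, so that $\beta_s^*\le b_s\le e^g\beta_s^*$. Applying \eqref{eq:tele} twice,
\[
\Pr[\text{not }E_g\mid\omega]=\sum_sb_s\prod_{t<s}(1-b_t)\le e^g\sum_s\beta_s^*\prod_{t<s}(1-\beta_t^*)=e^g\big(1-a(\theta^*;\omega)\big).
\]
Thus $\Pr[\text{not }E_g]\le e^g\eps/\kappa$.

Suppose that $E_g$ holds and that $\theta$ first fails at token $s$. Then $\beta_s(\theta)>U_s\ge e^g\beta_s^*$. In particular $\alpha_s(\theta^*)>\alpha_s(\theta)$, so pseudo-concavity gives $\nabla\alpha_s(\theta)\ne0$, and $u$ is a unit vector. Let $\theta'=\theta^*-(g/L)u$. By Lemma~\ref{lem:self}, $\beta_s(\theta')\le e^g\beta_s^*<\beta_s(\theta)$. Pseudo-concavity now gives $\ip{u}{\theta'-\theta}>0$, that is,
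\[
\ip{u}{\theta^*-\theta}>g/L.
\]
Taking $g=0$ shows that a test is safe except with probability $\eps/\kappa$. Taking $g=(\log\kappa)/4$ shows that it is good except with probability $\kappa^{-3/4}\eps\le2^{-3/4}\eps<0.6\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $k=B/\gamma\ge1$, and set
\[
N=\Big\lceil\frac{500k^2}{\eps}\Big\rceil,\qquad\lambda=\frac\gamma{10},\qquad\nu=\frac{200}{\kappa\gamma\sqrt N},\qquad\chi=e^{4N\nu^2B^2}=e^{(400k/\kappa)^2},
\]
\[
p=\frac1{121\chi},\qquad W=\Big\lceil\frac{\log(100/\eps)}p\Big\rceil,\qquad n=\Big\lceil\frac{100\log(2/p^2)}\eps\Big\rceil.
\]
These have the claimed sizes. We first analyze a guided run, then remove the guide, and finally analyze the validation step.

\subsubsection{A guided run}

In a \emph{guided run}, the Gaussian vectors are replaced by
\[
\xi_i=\nu(\theta^*-\theta_i)+g_i,
\]
where the $g_i$ are independent standard Gaussian vectors, independent of the tests. We show that a guided run satisfies
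\begin{equation}\label{eq:guided}
\E\,r(\theta_T)\le0.71\eps.
\end{equation}

Let $\zeta$ be one more test, independent of the whole run. Abbreviate $I_i=I_i(\zeta)$ and $u_i=u(\theta_i,\zeta)$, and define
\[
D=\sum_{i<N}I_i\,\fail(\theta_i,\zeta),\qquad Z=\sum_{i<N}I_i\ip{u_i}{\theta^*-\theta_i},\qquad Y=\sum_{i<N}I_i\ip{u_i}{g_i}.
\]
The vector $\theta_i$ and the function $I_i(\cdot)$ are determined by $(\zeta_l,g_l)_{l<i}$. This has two consequences. First, given $\zeta$, the terms of $Y$ are martingale differences, so
\begin{equation}\label{eq:mart}
\E[Y\mid\zeta]=0,\qquad\E[Y^2\mid\zeta]=\E\Big[\sum_{i<N}I_i\|u_i\|^2\,\Big|\,\zeta\Big]\le\E[D\mid\zeta].
\end{equation}
Second, $\zeta_i$ and $\zeta$ have the same law given $(\zeta_l,g_l)_{l<i}$. Apply \eqref{eq:regret} with $v_i=I_i(\zeta_i)u(\theta_i,\zeta_i)$, take expectations, and replace $\zeta_i$ by $\zeta$ in the $i$th term. This gives
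\begin{equation}\label{eq:Zupper}
\E Z\le\frac{B^2}{2\lambda}+\frac\lambda2\,\E D.
\end{equation}

The sequence $I_i$ is non-increasing and $I_0=1$. Let $\ell$ be the last index below $N$ with $I_\ell=1$. Then
\begin{equation}\label{eq:score}
\nu Z+Y=S_{\ell+1}(\zeta)=S_\ell(\zeta)+\nu\ip{u_\ell}{\theta^*-\theta_\ell}+\ip{u_\ell}{g_\ell}.
\end{equation}

\paragraph{No test does much harm.}
The three terms on the right of \eqref{eq:score} are at least $-\sqrt N$, $-2\nu B$ and $-(\sum_{i<N}\ip{u_i}{g_i}^2)^{1/2}$, respectively. Given $\zeta$, this square root has expectation at most $\sqrt N$, by Jensen's inequality. Using \eqref{eq:mart}, we obtain for every $\zeta$
\begin{equation}\label{eq:harm}
\E[Z\mid\zeta]\ge-\frac{2\sqrt N}\nu-2B.
\end{equation}

\paragraph{Good tests are rarely failed before they are discarded.}
Let $\delta=\frac1N\E[D\cdot\one\{\zeta\text{ good}\}]$. Since $D\le N$, we have $\E D\le N(\delta+0.6\eps)$. A good test has $Z\ge\gamma D$, and a safe test has $Z\ge0$. Using \eqref{eq:harm} for the unsafe tests, \eqref{eq:Zupper} becomes
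\[
\gamma N\delta-\frac\eps\kappa\Big(\frac{2\sqrt N}\nu+2B\Big)\le\frac{B^2}{2\lambda}+\frac{\lambda N}2(\delta+0.6\eps).
\]
Dividing by $\gamma N$ and substituting the parameters,
\[
0.95\,\delta\le\frac{5k^2}N+0.03\eps+0.01\eps+\frac{2\eps k}{\kappa N}\le(0.01+0.03+0.01+0.002)\,\eps.
\]
Hence $\delta\le0.055\eps$.

\paragraph{Good tests are rarely discarded.}
Suppose $\zeta$ is good and $I_{N-1}=0$. Then $S_{\ell+1}(\zeta)<-\sqrt N$ and $Z\ge0$, so \eqref{eq:score} gives $Y<-\sqrt N$. By Chebyshev's inequality and \eqref{eq:mart},
\[
\Pr[\zeta\text{ good and }I_{N-1}=0]\le\frac1N\E[Y^2\cdot\one\{\zeta\text{ good}\}]\le\delta.
\]

If $\theta_T$ fails $\zeta$, then one of three events occurs: $\zeta$ is not good; $\zeta$ is good and $I_{N-1}=0$; or $\zeta$ is good and $I_T\,\fail(\theta_T,\zeta)=1$. Their probabilities are at most $0.6\eps$, $\delta$ and $\delta$. This proves \eqref{eq:guided}.

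\subsubsection{Removing the guide}

Condition on the shared tests $\zeta_0,\dots,\zeta_{N-1}$. The output of a run is now a fixed function of $(\xi_0,\dots,\xi_{N-1},T)$. Let $\mathbb P$ and $\mathbb Q$ be the laws of this tuple in an actual run and in a guided run. The shift $h_i=\nu(\theta^*-\theta_i)$ is a function of $\xi_0,\dots,\xi_{i-1}$, so
\[
\frac{d\mathbb Q}{d\mathbb P}=\prod_{i<N}\exp\Big(\ip{h_i}{\xi_i}-\tfrac12\|h_i\|^2\Big).
\]
Under $\mathbb P$, given the earlier $\xi$'s, the square of the $i$th factor has expectation $e^{\|h_i\|^2}\le e^{4\nu^2B^2}$. Thus $\E_{\mathbb P}[(d\mathbb Q/d\mathbb P)^2]\le\chi$. By Cauchy--Schwarz, $\mathbb P(E)\ge\mathbb Q(E)^2/\chi$ for every event $E$.

Let $\rho=\E_{\mathbb Q}\,r(\theta_T)$. It is a function of the shared tests, and $\E\rho\le0.71\eps$ by \eqref{eq:guided}. Call a run \emph{lucky} if its output has $r\le1.1\rho$. By Markov's inequality a guided run is lucky with probability at least $1/11$. So each actual run is lucky with probability at least $p$, and the runs are independent given the shared tests.

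Let $w^*$ be the index of the first lucky run, or $1$ if none of the $W$ runs is lucky. The latter has probability at most $e^{-pW}\le\eps/100$. Also $\E w^*\le1/p$. Writing $r_w=r(\theta^{(w)})$ and using Jensen's inequality for the logarithm,
\begin{equation}\label{eq:best}
\E\Big[r_{w^*}+\frac{10}n\log\big(2(w^*)^2\big)\Big]\le1.1\cdot0.71\eps+0.01\eps+\frac{10}n\log\frac2{p^2}\le0.9\eps.
\end{equation}

\subsubsection{Validation}

Condition on everything except the $n$ new tests, and let $c_0=1-e^{-1/10}>0.095$. The count $n\hat r_w$ is binomial, so $\E\,e^{-n\hat r_w/10}=(1-c_0r_w)^n\le e^{-c_0nr_w}$. Since $\sum_w1/(2w^2)\le1$,
\[
\E\sum_w\exp\Big(c_0nr_w-\frac{n\hat r_w}{10}-\log(2w^2)\Big)\le1.
\]
Keep only the term of the selected index $\hat w$, and apply Jensen's inequality. Together with the selection rule, this gives
\[
10c_0\,\E\,r_{\hat w}\le\E\Big[\hat r_{\hat w}+\frac{10}n\log(2\hat w^2)\Big]\le r_{w^*}+\frac{10}n\log\big(2(w^*)^2\big),
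\]
where we used that $w^*$ does not depend on the new tests. Removing the conditioning and using \eqref{eq:best}, we get $\E\,r(\hat\theta)\le0.9\eps/0.95\le0.95\eps$. \qed

\subsection{Proofs of Theorem~\ref{thm:ftl} and Corollary~\ref{cor:margin}}\label{app:ftl}

\begin{proof}[Proof of Theorem~\ref{thm:ftl}]
By Lemma~\ref{lem:self}, $\log(1-a(\cdot\,;\omega))$ is $L$-Lipschitz, so $\err(0)\le e^K\err(\theta^*)$. This settles the case $K\le\log\kappa$.

Otherwise $\gamma=(\log\kappa)/(4L)\le B$ and $B/\gamma=4K/\log\kappa$. Lemmas~\ref{lem:tests} and~\ref{lem:filter} give $\E\,\err(\hat\theta)\le\eps$ with the stated number of samples. Each run evaluates $O(N^2)$ pairs of an iterate and a test, and validation evaluates $Wn$ pairs. An evaluation takes at most $C$ queries and $\poly(C,d)$ arithmetic. The bound on $W$ now gives the running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
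Take $B=1$, and use samples as tests. Write $\Delta_{s,\sigma}=\phi(z_s,\sigma_s)-\phi(z_s,\sigma)$. Say that $\theta$ fails if $\ip{\theta}{\Delta_{s,\sigma}}<\gamma_0/2$ for some $s$ and $\sigma\ne\sigma_s$, and let $u=\Delta_{s,\sigma}/2$ for the first such pair. On a sample where $\theta^*$ has margin $\gamma_0$, every failure has $\ip{u}{\theta^*-\theta}\ge\gamma_0/4$. Since $\eps/\kappa\le0.6\eps$, these tests are $(\gamma_0/4,\eps,\kappa)$-separating.

Lemma~\ref{lem:filter} yields $\hat\theta$ with $\E\,r(\hat\theta)\le0.95\eps$ within the stated resources. Output $\tau\hat\theta$, where $\tau=(2/\gamma_0)\log(20C|\Sigma|/\eps)$. On a sample that $\hat\theta$ passes, $\beta_s(\tau\hat\theta)\le|\Sigma|e^{-\tau\gamma_0/2}=\eps/(20C)$ for every $s$. Hence $\err(\tau\hat\theta)\le r(\hat\theta)+\eps/20$.
\end{proof}

\section{Formal Proofs of the Lower Bounds}

Rescaling $\theta$, we may assume $L=1$ and $B=K$. In every instance $\Sigma=\{\pm1\}$, inputs are encoded as strings, and the prover sends one token. The verifier accepts exactly the correct token, so $\ver=1-\err$. We specify a family by its probability of emitting the wrong token on each input, and let it be uniform in all other contexts. Write $\sig(t)=1/(1+e^{-t})$. The function $\log\sig$ is increasing, concave and $1$-Lipschitz.

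\subsection{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

Let $q:\R\to(0,1)$ satisfy $q(t)+q(-t)=1$. For $i\in[m]$ and $y\in\{\pm1\}$, the input $(i,y)$ has correct token $y$, and the model errs on it with probability $q(-y\theta_i)$. For $\mathbf y\in\{\pm1\}^m$, the distribution $\mu_{\mathbf y}$ gives mass $4\eps/m$ to each input $(i,y_i)$. The remaining mass lies on auxiliary inputs and does not depend on $\mathbf y$.

Choose $\mathbf y$ uniformly, and give the learner $N$ samples. Index $i$ is absent from them with probability at least $1-4\eps N/m$. In that case $y_i$ is uniform given the learner's view, so the expected error on $(i,y_i)$ is $1/2$. Hence $\E\,\err(\hat\theta)\ge2\eps(1-4\eps N/m)$, and success for every $\mathbf y$ requires
\begin{equation}\label{eq:count}
N\ge m/(8\eps).
\end{equation}
It remains to choose $q$, $m$ and the auxiliary inputs so that the hypotheses hold for every $\mathbf y$.

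\paragraph{Item 2.}
Take $q=\sig$, $t=\log(8\kappa)\le4\log\kappa\le K$ and $m=\lfloor K^2/t^2\rfloor\ge K^2/(2t^2)$. Use one auxiliary input with constant error $\eps/(2\kappa)$. This is a $1$-Lipschitz linear softmax family. The vector $\theta^*=t\mathbf y$ has norm at most $K$ and error at most $4\eps e^{-t}+\eps/(2\kappa)=\eps/\kappa$. Now apply \eqref{eq:count}.

\paragraph{Item 1.}
Here an auxiliary input cancels the non-convexity of the others. Let $h(t)=0$ for $|t|\le15$, and $h(t)=|t|-16+e^{15-|t|}$ otherwise. This function is even, convex, continuously differentiable and $1$-Lipschitz, with $0\le h(t)\le|t|$. Define
\[
q(t)=\frac12+\frac{t-\mathrm{sign}(t)\,h(t)}{32}=
\begin{cases}
e^{t+15}/32&t\le-15,\\
1/2+t/32&|t|\le15,\\
1-e^{15-t}/32&t\ge15.
\end{cases}
\]
Then $q(t)+q(-t)=1$ and $0<q'\le q$. Moreover,
\[
q(t)+\frac{h(t)}{32}=\frac12+\frac{t+2h(\max(t,0))}{32}\quad\text{is convex in $t$.}
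\]

Let $m=\lceil K^2/900\rceil$ and $H(\theta)=\frac1m\sum_ih(\theta_i)$. One auxiliary input has mass $4\eps$ and error $q(H(\theta)-15)$. Another has mass $1-8\eps$ and constant error $\eps/4$. As $H$ and $\log q$ are $1$-Lipschitz, so is the family.

On the ball of radius $K$ we have $0\le H(\theta)\le\|\theta\|/\sqrt m\le30$, so $q(H-15)=(1+H)/32$. On that ball, therefore,
\[
\err(\theta)=4\eps\Big[\frac1{32}+\frac1m\sum_i\Big(q(-y_i\theta_i)+\frac{h(-y_i\theta_i)}{32}\Big)\Big]+(1-8\eps)\frac\eps4,
\]
which is convex. The vector $\theta^*=15\mathbf y$ has $\|\theta^*\|^2=225m\le K^2/4+225<K^2$, and its error is at most $4\eps\cdot\frac2{32}+\frac\eps4=\frac\eps2$. By \eqref{eq:count}, $N\ge K^2/(7200\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:queries}}\label{app:queries}

We construct a null family that contains no accurate model. We then plant an accurate model in a way that very few queries can detect. Set
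\[
n=\lceil64\kappa\rceil,\qquad t=2\log n,\qquad m=\lfloor K^2/(nt)^2\rfloor,\qquad d=mn\le K^2.
\]
We prove that $Q+1\ge\frac12e^{m/128}$. This suffices, because $nt=O(\kappa\log\kappa)$ and $\frac12e^{-1/128}>\frac13$. The claim is trivial for $m=0$, so assume $m\ge1$, and hence $d\ge128$.

\paragraph{The families.}
Index the coordinates of $\R^d$ by $(b,i)\in[m]\times[n]$. For a compact convex set $\cB$, let
\[
f_{\cB}(\theta)=\sqrt{1+\dist(\theta,\cB)^2}-1,\qquad\text{so that}\qquad\nabla f_{\cB}(\theta)=\frac{\theta-\Pi_{\cB}\theta}{\sqrt{1+\|\theta-\Pi_{\cB}\theta\|^2}}.
\]
This function is convex and $1$-Lipschitz. Its value and gradient at $\theta$ depend on $\cB$ only through $\Pi_{\cB}\theta$. The correct token is always $+1$, and the family associated with $\cB$ is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Input & Mass & Probability of error\\
\midrule
each $(b,i)$ & $8\eps/d$ & $\sig(t/2-\theta_{b,i})$\\
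a \emph{guard} input & $8\eps$ & $\sig(f_{\cB}(\theta)-t/2)$\\
one further input & $1-16\eps$ & $\eps/(2\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
The family is $1$-Lipschitz, and the correct token has concave log-probability on every input. The verifier, the honest prover and $\mu$ do not depend on $\cB$.

\paragraph{The null family has no accurate model.}
Let $\cB_0=\{\theta:\|\theta\|_1\le dt/8\}$, and consider any $\theta\in\R^d$. If $f_{\cB_0}(\theta)\ge t/2$, the guard alone contributes error at least $4\eps$. Otherwise $\dist(\theta,\cB_0)\le1+t/2\le t$, so $\|\theta\|_1\le dt/8+t\sqrt d\le dt/4$. Then at least half of the coordinates are at most $t/2$, and the corresponding inputs contribute error at least $8\eps\cdot\frac12\cdot\frac12$. In both cases
\begin{equation}\label{eq:null}
\err(\theta)\ge2\eps\qquad\text{in the null family.}
\end{equation}

\paragraph{The planted families satisfy the hypotheses.}
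For $j\in[n]^m$, define $v^j\in\R^d$ and $\cB_j$ by
\[
v^j_{b,i}=t-nt\cdot\one\{i=j_b\},\qquad\cB_j=\mathrm{conv}\big(\cB_0\cup\{v^j\}\big).
\]
Then $\|v^j\|^2=mt^2n(n-1)\le K^2$. Consider the model $v^j$ in the family of $\cB_j$. On the guard, and on all but a $1/n$ fraction of the inputs $(b,i)$, it errs with probability $\sig(-t/2)\le1/n$. Hence
\[
\err(v^j)\le8\eps\cdot\frac3n+\frac\eps{2\kappa}\le\frac\eps\kappa.
\]

\paragraph{A fixed point rarely detects the planting.}
Say that $\theta$ \emph{detects} $j$ if $\Pi_{\cB_j}\theta\ne\Pi_{\cB_0}\theta$. Fix $\theta$, and let $y=\Pi_{\cB_0}\theta$ and $g=\theta-y$. If $g=0$, then $\theta$ detects nothing, so assume $g\ne0$. Recall that a point $y\in\cB$ equals $\Pi_{\cB}\theta$ exactly when it maximizes $\ip{\theta-y}{\cdot}$ over $\cB$. In particular $\ip gy=(dt/8)\|g\|_\infty$, and $\theta$ can detect $j$ only if
\[
\ip g{v^j}=\sum_{b=1}^mt\Big(\sum_ig_{b,i}-n\,g_{b,j_b}\Big)>\frac{mnt}8\,\|g\|_\infty.
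\]
For uniform $j$, the $m$ summands are independent and have mean zero. Each lies in an interval of length $2nt\|g\|_\infty$. By Hoeffding's inequality,
\[
\Pr_j[\theta\text{ detects }j]\le\exp\Big(-\frac{2(mnt/8)^2}{m(2nt)^2}\Big)=e^{-m/128}.
\]

\paragraph{Conclusion.}
Fix the learner's coins and samples, and run it on the null family. If it attempts more than $Q$ queries, stop it and output $0$. Its queries and its output involve at most $Q+1$ points, none of which depends on $j$. With probability at least $1-(Q+1)e^{-m/128}$ over $j$, none of these points detects $j$. In that case the learner receives the same answers from the family of $\cB_j$, and produces the same output. That output has the same error in both families, which is at least $2\eps$ by \eqref{eq:null}.

Averaging over $j$, the coins and the samples, success on every planted family implies
\[
\eps\ge2\eps\big(1-(Q+1)e^{-m/128}\big).
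\]
Therefore $Q+1\ge\frac12e^{m/128}$. \qed

\end{document}
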